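\documentclass[a4paper,journal]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\herm}{\mathrm{H}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\diag}{\mathrm{diag}}

\title{Sharp Fixed-Point Bounds for Fast Variational Block-Sparse Bayesian Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the recurrence that updates one hyperparameter in variational block-sparse Bayesian learning (BSBL) with a generalized inverse Gaussian (GIG) hyperprior. A theorem of M\"oderl et al.\ expresses its limit through the set of its fixed points. That set has so far been described only for special hyperpriors, as the positive roots of a polynomial. For all hyperpriors of Gamma type, including the improper ones, we determine the largest possible number of stable limits exactly. For Jeffreys' hyperprior and block size $d$ it equals $d$, and any $2d-1$ positive numbers can be the fixed points.

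We then show that the conditioning of a block restricts this number, whatever the block size. For every GIG hyperprior, the worst case over blocks with condition number at most $\kappa$ has order $\sqrt{\kappa}$. For hyperpriors of Gamma type, the exact thresholds in $\kappa$ are reciprocals of Gauss--Legendre or Gauss--Radau nodes.

Finally, we identify all GIG hyperpriors for which the limit never depends on the initial value. We also separate the fixed points by the zeros of an explicit rational function. This shows that there are at most $4d+1$ of them and extends the fast update to hyperpriors with a transcendental fixed-point equation.
\end{abstract}

\section{Introduction}
Many estimation problems ask for a representation of an observed signal by a few columns of a large dictionary. Sparse Bayesian learning (SBL) \cite{tipping2001} gives each weight a Gaussian prior with its own precision and estimates these precisions from the data. A weight is pruned when its precision tends to infinity. Fast implementations of SBL rest on a complete understanding of the problem for a single precision. The marginal likelihood has at most one local maximum in that variable, and one inequality decides whether it has any \cite{faul2001}. The corresponding variational recurrence is analyzed in \cite{shutin2011}, and pruning criteria for non-Gaussian models are given in \cite{moederl2025}.

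In block-sparse Bayesian learning (BSBL), $d$ weights share one precision \cite{zhang2013,babacan2014}. The stationary points of the marginal likelihood in this precision are roots of a polynomial \cite{luessi2013,ma2017}. The closest work to ours is that of M\"oderl, Leitinger, Fleury, Pernkopf and Witrisal \cite{moederl2023}, who treat all generalized inverse Gaussian (GIG) hyperpriors. Their main result \cite[Theorem~1]{moederl2023} states that the variational recurrence moves monotonically to the nearest fixed point in its direction of travel, and diverges if there is none. For hyperpriors of Gamma type and for one inverse Gamma shape, they obtain the fixed points from a polynomial of degree at most $2d+1$, and they point out that several might be stable. They do not determine how many limits can occur, or when the initial value matters. For the remaining hyperpriors, their results neither bound the number of fixed points nor locate them.

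Related questions arise for linear mixed models. The number of complex solutions of the likelihood equations is computed or bounded in \cite{gross2012,grzadziel2016}, bimodal examples appear in \cite{gross2012}, and \cite{lavine2015} encloses all modes numerically. For the cross-validation loss of ridge regression, \cite{stephenson2021} links quasiconvexity to a nearly flat spectrum. We are not aware of an earlier exact count of the stable limits in BSBL, or of a bound on their number that is independent of the block size.

\subsection*{Contribution}
This work strengthens \cite[Theorem~1]{moederl2023} in three ways.
\begin{itemize}
\item We bound the number of fixed points for every GIG hyperprior. We find the exact maximum number of stable limits for hyperpriors of Gamma type, and all possible sets of fixed points for the scale-invariant ones. Over the whole GIG family, we give a necessary and sufficient condition for the limit never to depend on the initial value (Theorem~\ref{thm:size}).
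\item We prove bounds that involve only the condition number of the block. They have the optimal order for every GIG hyperprior and are exact for hyperpriors of Gamma type (Theorem~\ref{thm:cond}).
\item We extend the fast update to the hyperpriors for which \cite{moederl2023} provides no polynomial (Section~\ref{sec:update}).
\end{itemize}
The starting point is to write the fixed-point equation as a quadrature condition for a staircase weight, see \eqref{eq:rep}. The tools applied to it and to the general case are classical: Laguerre's proof of the rule of signs \cite[Part~V]{polya1976}, the Markov--Krein theory of Chebyshev systems \cite{karlin1966}, and Khovanskii's use of Rolle's theorem for solutions of differential equations \cite{khovanskii1991}.

\section{Overview of the BSBL Update Stage}
\subsection{System Model and Priors}
We use the setting of \cite{moederl2023}. The observation is $\bm y=\sum_{i=1}^K\bm\Phi_i\bm x_i+\bm v$, where each block $\bm x_i$ has $d$ entries and $\bm v$ is white Gaussian noise. Put $\rho=1/2$ for a real model and $\rho=1$ for a complex one. Given $\gamma_i$, the block $\bm x_i$ is zero-mean Gaussian with precision matrix $\gamma_i\bm D$, where $\bm D=\bm L\bm L^\herm$ is known and positive definite. The hyperprior has the possibly improper density
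\begin{equation}
p(\gamma)\propto\gamma^{c-1}\exp\{-(a\gamma+b/\gamma)/2\}.
\end{equation}
We abbreviate
\[
\alpha=a/2,\qquad \beta=b/2,\qquad \hat c=c+\rho d .
\]
The admissible set $\Theta$ consists of all $(a,b,c)$ with $a,b\ge0$ such that $b>0$ or $\hat c>0$. We say that the hyperprior is of \emph{Gamma type} if $b=0$, and \emph{scale-invariant} if $a=b=0$. Jeffreys' hyperprior is $a=b=c=0$.

\subsection{Variational Update of a Single Block}
Fix a block $i$, the estimate $\hat\lambda$ of the noise precision, and the estimates $\hat\gamma_k\in(0,\infty]$ for $k\ne i$. We assume that $\bm\Phi_i$ has full column rank, as is implicit in \cite{moederl2023}. Define
\begin{gather*}
\bm C=\hat\lambda^{-1}\bm I+\sum\nolimits_{k\ne i}\hat\gamma_k^{-1}\bm\Phi_k\bm D^{-1}\bm\Phi_k^\herm,\\
\bm L^{-1}\bm\Phi_i^\herm\bm C^{-1}\bm\Phi_i\bm L^{-\herm}=\bm U\diag(\sigma_1,\dots,\sigma_d)\bm U^\herm,\\
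w_l=\rho\,\big|[\bm U^\herm\bm L^{-1}\bm\Phi_i^\herm\bm C^{-1}\bm y]_l\big|^2,
\end{gather*}
with $\bm U$ unitary and $0<\sigma_1\le\dots\le\sigma_d$. In the notation of \cite{moederl2023}, $\sigma_l=1/s_{i,l}$ and $w_l=\rho|q_{i,l}|^2/s_{i,l}^2$.

Let $\gamma$ be the current estimate of $\gamma_i$. The Gaussian proxy distribution of $\bm x_i$ has covariance $\bm\Sigma_i=(\bm\Phi_i^\herm\bm C^{-1}\bm\Phi_i+\gamma\bm D)^{-1}$ and mean $\bm\Sigma_i\bm\Phi_i^\herm\bm C^{-1}\bm y$. The expectation of $\alpha+\rho\,\bm x_i^\herm\bm D\bm x_i$ under it is
\begin{equation}\label{eq:u}
u(\gamma)=\alpha+\sum_{l=1}^d\Big[\frac{\rho}{\gamma+\sigma_l}+\frac{w_l}{(\gamma+\sigma_l)^2}\Big].
\end{equation}
The next estimate is $f(\gamma)=F(u(\gamma))$, where $F(u)$ is the mean of the density proportional to
\begin{equation}\label{eq:proxy}
\tau^{\hat c-1}e^{-u\tau-\beta/\tau},\qquad \tau>0 .
\end{equation}
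Thus $F(u)=\hat c/u$ if $b=0$. If $b>0$, then
\begin{equation}\label{eq:bessel}
F(u)=\frac{2\beta R(z)}{z},\quad R=\frac{K_{\hat c+1}}{K_{\hat c}},\quad z=2\sqrt{\beta u},
\end{equation}
where $K_\nu$ is the modified Bessel function of the second kind.

We call the list $(\sigma_l,w_l)_{l=1}^d$ an \emph{instance}, and $\kappa=\sigma_d/\sigma_1$ its \emph{condition number}. Every list with $\sigma_l>0$ and $w_l\ge0$ occurs. Indeed, the $\sigma_l$ are obtained with $K=1$, $\hat\lambda=1$ and $\bm\Phi_1=\diag(\sqrt{\sigma_l})\bm L^\herm$. For any dictionary, the rank assumption lets us obtain any $w_l\ge0$ by a choice of $\bm y$.

\subsection{Fixed Points and Stable Limits}\label{sec:prelim}
Since $-F'$ is the variance of \eqref{eq:proxy} and $u'<0$, we have $f'>0$. Let $\Delta(\gamma)=f(\gamma)-\gamma$. This function is analytic on $[0,\infty)$, and $\Delta(0)>0$. By \cite[Theorem~1]{moederl2023}, the sequence $\gamma^{[j+1]}=f(\gamma^{[j]})$ behaves as follows. If $\Delta(\gamma^{[0]})\le0$, it converges monotonically to the largest fixed point not exceeding $\gamma^{[0]}$. Otherwise it increases to the smallest fixed point above $\gamma^{[0]}$, or to $\infty$ if there is none. In the last case the block is pruned.

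Let $Z$ be the number of fixed points, i.e., of positive zeros of $\Delta$, counted with multiplicity. Lemma~\ref{lem:sep} shows that $Z$ is finite. A point of $(0,\infty]$ is a \emph{stable limit} if it is the limit for all initial values in some neighborhood of it. Let $S$ be the number of stable limits. They are the zeros at which $\Delta$ changes from positive to negative, together with $\infty$ if $\Delta$ is eventually positive. Another fixed point lies between any two stable limits, so
\begin{equation}\label{eq:SZ}
S\le\lfloor Z/2\rfloor+1 .
\end{equation}
If $Z\le1$, the limit does not depend on the initial value.

For lower bounds, we define a \emph{$k$-alternation} to be an increasing list of $2k-1$ positive numbers at which $\Delta$ has the strict signs $+,-,\dots,-,+$. A $k$-alternation implies $S\ge k$.

Finally, the substitution
\begin{equation}\label{eq:scale}
(\sigma_l,w_l,a,b)\mapsto(s\sigma_l,sw_l,a/s,sb),\qquad s>0,
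\end{equation}
replaces $f(\gamma)$ by $sf(\gamma/s)$ and preserves $Z$, $S$ and $\kappa$. An alternation for the hyperprior $(0,0,c)$ persists for $(a,0,c)$ when $a$ is small. By \eqref{eq:scale}, it can therefore be \emph{transferred} to every $a>0$ without changing $d$ or $\kappa$.

\section{Number of Fixed Points}
The results of this section are expressed through
\begin{gather}
\bar c=\begin{cases}c&\text{if }b=0\\ c+\frac12&\text{if }b>0,\end{cases}\\
m=\max\big\{1,\ \min\{d+1,\ d+\lceil\bar c/\rho\rceil\}\big\}.\label{eq:m}
\end{gather}

Consider first $b=0$. Then $m=\min\{d+1,\lceil\hat c/\rho\rceil\}$, and $\Delta=\gamma E/u$ with $E(\gamma)=\hat c/\gamma-u(\gamma)$. Hence $E$ and $\Delta$ have the same signs, zeros and multiplicities on $(0,\infty)$. Using $(\gamma+\sigma)^{-1}=\int_\sigma^\infty(\gamma+t)^{-2}\dd t$, we obtain
\begin{equation}\label{eq:rep}
E(\gamma)=\int_{[0,\infty)}\frac{\mathrm{d}\mu(t)}{(\gamma+t)^2}-\alpha ,
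\end{equation}
where, with $\delta_\sigma$ the unit mass at $\sigma$,
\begin{equation}\label{eq:mu}
\begin{aligned}
\mu&=W(t)\dd t-\sum\nolimits_{l}w_l\delta_{\sigma_l},\\
W(t)&=\hat c-\rho\,\#\{l:\sigma_l<t\}.
\end{aligned}
\end{equation}
For $a=0$, a fixed point is thus a value of $\gamma$ for which the quadrature rule with nodes $\sigma_l$ and weights $w_l$ integrates $(\gamma+t)^{-2}$ exactly against $W$. Lemmas~\ref{lem:sign} and~\ref{lem:interp} exploit this observation. Lemmas~\ref{lem:sep}--\ref{lem:unique} supply what is needed for $b>0$.

\begin{lemma}\label{lem:sign}
Let $E$ have the form \eqref{eq:rep} for any signed measure $\mu$ with $\int(1+t)^{-2}\dd|\mu|<\infty$. For a monic polynomial $P$ of degree $n$ with all its roots in $[0,\infty)$, put
\[
E_P(\gamma)=\int\frac{P(t)\dd\mu(t)}{(\gamma+t)^{n+2}}-\alpha .
\]
Then $E$ has at most $n$ more positive zeros than $E_P$, counted with multiplicity.
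\end{lemma}
\begin{proof}
For $\tau\ge0$, differentiation under the integral gives
\begin{equation}\label{eq:laguerre}
\big[(\gamma+\tau)^{n+2}E_P\big]'=(n+2)(\gamma+\tau)^{n+1}E_{(t-\tau)P}.
\end{equation}
Start from $E_1=E$ and apply Rolle's theorem once for each linear factor of $P$.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $a=b=0$. Let $\mathcal G$ be a multiset of $n=2k+e\ge1$ positive numbers, where $e\in\{0,1\}$, $n\le2m-1$ and $(-1)^nc\ge0$. For every sufficiently large $T$, and for every $T>0$ if $c=0$, there is an instance whose multiset of fixed points is $\mathcal G$ and which satisfies $\sigma_l<T$ for $l\le k$, $\sigma_l=T$ for $l>k$, and $w_l=0$ for $l>k+e$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:interp}.
\end{proof}

\begin{lemma}\label{lem:sep}
For any $(a,b,c)\in\Theta$, define the rational function
\begin{equation}\label{eq:H}
H=u+u'\,\big[(\hat c+1)\gamma+\beta-\gamma^2u\big].
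\end{equation}
There is a positive analytic function $\omega$ on $[0,\infty)$ with
\begin{equation}\label{eq:sep}
(\omega\Delta)'=-\omega H/u .
\end{equation}
The numerator of $H$ has degree at most $5d$. The number $Z_H$ of its positive zeros, counted with multiplicity, satisfies $Z-1\le Z_H\le4d$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sep}.
\end{proof}

Let $V$ be the inverse of the decreasing function $F$. It is defined on $(0,F(0^+))$, an interval that contains all fixed points. On this interval, $\Delta$ has the sign of $V-u$.

\begin{lemma}\label{lem:V}
If $b>0$, then
\begin{equation}\label{eq:Vineq}
(\gamma V)'<0,\qquad(\gamma^2V)'\le\max\{0,\hat c+\tfrac12\},
\end{equation}
and, as $\gamma\to0$,
\begin{equation}\label{eq:Vasym}
V(\gamma)=\beta\gamma^{-2}+(\hat c+\tfrac12)\gamma^{-1}+O(1).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:V}.
\end{proof}

\begin{lemma}\label{lem:unique}
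Let $(a,b,c)\in\Theta$. Then $Z\le1$ if $m=1$. The same holds if $\bar c\le0$ and
\begin{equation}\label{eq:flat}
\sum_{l=1}^d\sigma_l^2\le2\sigma_1\sum_{l=1}^d\sigma_l .
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:unique}.
\end{proof}

\begin{theorem}\label{thm:size}
Fix $d\ge1$ and $(a,b,c)\in\Theta$, and let $m$ be given by \eqref{eq:m}.
\begin{enumerate}
\item[(i)] If $b=0$, every instance has $Z\le2m-1$ and $S\le m$. If $b>0$, every instance has $Z\le4d+1$ and $S\le2d+1$.
\item[(ii)] Some instance has $S\ge m$. In particular, the maximum of $S$ equals $m$ when $b=0$.
\item[(iii)] The limit is independent of the initial value for every instance if, and only if, $\bar c\le\rho(1-d)$.
\item[(iv)] Let $a=b=0$. A multiset of $n$ positive numbers is the multiset of fixed points of some instance if, and only if, $n\le2m-1$ and $(-1)^nc\ge0$.
\end{enumerate}
\end{theorem}
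\begin{proof}
\emph{Part (i).} By \eqref{eq:SZ} it suffices to bound $Z$. For $b>0$, use Lemma~\ref{lem:sep}. For $b=0<c$, we have $m=d+1$, and the numerator of $E$ is a nonzero polynomial of degree at most $2d+1$, as noted in \cite{moederl2023}. For $b=0$ and $c\le0$, we have $m=\lceil\hat c/\rho\rceil\le d$. Take
\[
P(t)=(t-\sigma_m)\prod_{l<m}(t-\sigma_l)^2 .
\]
The weight $W$ is positive below $\sigma_m$ and nonpositive above it. Hence $PW\le0$, with strict inequality on $(0,\sigma_1)$. Moreover, $P(\sigma_l)\ge0$ for all $l$, and $\alpha\ge0$. Therefore $E_P<0$, and Lemma~\ref{lem:sign} gives $Z\le2m-1$.

\emph{Part (iv).} The function $E$ is positive near $0$, and $\gamma E(\gamma)\to c$ as $\gamma\to\infty$. Thus $Z$ is even if $c>0$ and odd if $c<0$. Together with (i), this proves necessity. Sufficiency is Lemma~\ref{lem:interp} if $n\ge1$. If $n=0$, then $c\ge0$, and setting all $w_l=0$ gives $E>0$.

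\emph{Part (ii), $b=0$.} For $a=0$, part (iv) provides an instance with $2m-2$ or $2m-1$ fixed points, all simple. It has an $m$-alternation, which we transfer to $a>0$ as in Section~\ref{sec:prelim}.

\emph{Part (ii), $b>0$.} We may assume $m\ge2$, so that $\bar c+\rho(d-1)>0$. For the hyperprior $(0,0,\bar c)$ and block size $d-1$, formula \eqref{eq:m} gives $m-1$. By the previous case there are pairs $(\tilde\sigma_l,\tilde w_l)$ such that
\[
\tilde E(x)=\frac{\bar c+\rho(d-1)}{x}-\sum_{l=1}^{d-1}\Big[\frac{\rho}{x+\tilde\sigma_l}+\frac{\tilde w_l}{(x+\tilde\sigma_l)^2}\Big]
\]
has signs $+,-,\dots,+$ at some positive points $x_1<\dots<x_{2m-3}$. This also holds for $d=1$, where $m=2$ and the sum is empty. Choose $\eta>0$ so small that $\tilde E(x)-\eta/x^2$ has the same signs there. Then choose $x_0\in(0,x_1)$ at which the latter function is negative.

Consider the instance made of the pairs $(\epsilon\tilde\sigma_l,\epsilon\tilde w_l)$ and the additional pair $(\epsilon^3,\beta+\epsilon\eta)$. The additional pair contributes
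\[
\frac{\beta}{\epsilon x^2}+\frac\rho x+\frac\eta{x^2}+O(\epsilon)
\]
to $\epsilon u(\epsilon x)$. By \eqref{eq:Vasym}, for each fixed $x>0$,
\[
\epsilon\big[V(\epsilon x)-u(\epsilon x)\big]\to\tilde E(x)-\eta/x^2\quad\text{as }\epsilon\to0 .
\]
For small $\epsilon$, the points $\epsilon x_0,\dots,\epsilon x_{2m-3}$, preceded by a point close to $0$, form an $m$-alternation.

\emph{Part (iii).} The stated inequality is equivalent to $m=1$. It is sufficient by Lemma~\ref{lem:unique} and necessary by (ii).
\end{proof}

\begin{corollary}\label{cor:rate}
For Jeffreys' hyperprior and $d\ge2$, every sequence with a finite limit $\gamma^\ast$ satisfies
\[
|\gamma^{[j]}-\gamma^\ast|=O\big(j^{-1/(2d-2)}\big).
\]
For some instance, the error has exactly this order for every $\gamma^{[0]}\ne\gamma^\ast$.
\end{corollary}
\begin{proof}
Let $\gamma^\ast$ have multiplicity $p$, and let $\varepsilon_j=|\gamma^{[j]}-\gamma^\ast|>0$. Monotone convergence gives $\varepsilon_{j+1}=\varepsilon_j-(A+o(1))\varepsilon_j^p$ with $A>0$. For $p=1$, the error decays geometrically. For $p\ge2$, we have $\varepsilon_{j+1}^{1-p}-\varepsilon_j^{1-p}\to(p-1)A$, so $\varepsilon_j$ has order $j^{-1/(p-1)}$. By Theorem~\ref{thm:size}, $p\le2d-1$, and some instance has a single fixed point, of multiplicity $2d-1$. As this multiplicity is odd, that point attracts every initial value.
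\end{proof}

\begin{table}[t]
\centering
\caption{Largest number of stable limits for block size $d$}
\label{tab:count}
\begin{tabular}{lcc}
\hline\hline
Hyperprior & Bound on $Z$ & Maximum of $S$\\ \hline
$b=0$, $c>0$ & $2d+1$ & $d+1$\\
$b=0$, $c=0$ & $2d-1$ & $d$\\
$b=0$, $c<0$ & $2\lceil\hat c/\rho\rceil-1$ & $\lceil\hat c/\rho\rceil$\\
$b>0$, $\hat c\le\rho-\frac12$ & $1$ & $1$\\
$b>0$, $\hat c>\rho-\frac12$ & $4d+1$ & between $m$ and $2d+1$\\
\hline\hline
\end{tabular}
\end{table}

\subsubsection*{Discussion of Theorem~\ref{thm:size}}
Table~\ref{tab:count} collects the counts. The hyperpriors recommended in \cite{moederl2023}, namely $a=b=0$ and $c>0$, allow $d$ finite stable limits in addition to pruning, and these can be placed anywhere. The shift by $\frac12$ in $\bar c$ has visible consequences. In a scalar model with $c=0$, the initial value is irrelevant if $b=0$, whereas for every $b>0$ it matters for some data. The last row of the table is the one case in which we do not determine the maximum. For a fixed hyperprior, the ratio of its two bounds tends to $2$ as $d$ grows.

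\section{Dependence on the Conditioning of a Block}
We next show that many fixed points require a poorly conditioned block. For $n=2k+e$ with $k\ge1$ and $e\in\{0,1\}$, let $\xi_n$ be the smallest zero of the orthogonal polynomial of degree $k$ for the weight $(1-t)^e$ on $[0,1]$. It is the first node of a Gauss--Legendre rule if $e=0$, and of a Gauss--Radau rule if $e=1$. Put $\kappa_n=1/\xi_n$. The first values are
\[
\kappa_2=2,\quad\kappa_3=3,\quad\kappa_4=3+\sqrt3,\quad\kappa_5=4+\sqrt6 .
\]
By \cite[Theorem~8.1.2]{szego1975}, $\kappa_n\sim n^2/j_0^2$, where $j_0=2.4048\ldots$ is the first positive zero of the Bessel function $J_0$.

\begin{lemma}\label{lem:sqrt}
There is an absolute constant $C_0$ such that $Z_H\le C_0\sqrt\kappa$ for every block size, hyperprior and instance.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sqrt}.
\end{proof}

\begin{theorem}\label{thm:cond}
Let $k\ge1$.
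\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that $Z\le C\sqrt\kappa$ for every $d$, every $(a,b,c)\in\Theta$ and every instance.
\item[(ii)] Let $b=0$ and let $d$ be arbitrary. If $c\le0$ and $\kappa\le\kappa_{2k}$, then $Z\le2k-1$ and $S\le k$. If $c>0$ and $\kappa\le\kappa_{2k+1}$, then $Z\le2k+1$ and $S\le k+1$.
\item[(iii)] Fix any $a,b\ge0$ and $c\in\mathbb R$. If $\bar\kappa>\kappa_{2k}$, then for all large $d$ some instance has $\kappa\le\bar\kappa$ and $S\ge k+1$. For Jeffreys' hyperprior it suffices that $d>k$ and $\bar\kappa>\frac{d}{d-k}\kappa_{2k}$. If $b=0<c$ and $\bar\kappa>\kappa_{2k+1}$, then for all large $d$ some instance has $\kappa\le\bar\kappa$ and $S\ge k+2$.
\end{enumerate}
\end{theorem}
\begin{proof}
\emph{Part (i).} This follows from Lemmas~\ref{lem:sep} and~\ref{lem:sqrt}.

\emph{Part (ii).} By \eqref{eq:scale} we may assume $\sigma_d=1$. Put $e=0$ if $c\le0$ and $e=1$ otherwise. Let $x_1<\dots<x_k$ be the zeros of the orthogonal polynomial above, so that $x_1\le\sigma_1$ by assumption. Let
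\[
Q(t)=(t-x_1)\prod_{l=2}^k(t-x_l)^2 .
\]
Orthogonality gives $\int_0^1Q(t)(1-t)^e\dd t=0$. For $q>0$, put $g(t)=W(t)(\gamma+t)^{-q}$. We have $W=\hat c>0$ on $[0,x_1]$ and $W\le\hat c$ everywhere. Hence $g(t)-g(x_1)$ has the sign of $x_1-t$, and
\begin{equation}\label{eq:cheb}
\int_0^1Q(t)(1-t)^eg(t)\dd t<0 .
\end{equation}
Also, $Q(\sigma_l)\ge0$ for all $l$, while $Q>0$ and $W=c$ on $(1,\infty)$.

If $c\le0$, these facts give $E_Q<0$, and Lemma~\ref{lem:sign} yields $Z\le2k-1$. If $c>0$, take $P=(t-1)Q$. In $\int P(t)(\gamma+t)^{-2k-3}\dd\mu$, the density on $[0,1]$ contributes a positive amount by \eqref{eq:cheb}. The atoms and the density on $(1,\infty)$ contribute nonnegative amounts. Thus $E_P'<0$, and Lemma~\ref{lem:sign} yields $Z\le2k+1$. The bounds on $S$ follow from \eqref{eq:SZ}.

\emph{Part (iii), Jeffreys' hyperprior.} Let $n=2k+e$ and $d>k$. Apply Lemma~\ref{lem:interp} with $T=1$ and $\mathcal G=\{1/\epsilon,\dots,n/\epsilon\}$, where $0<\epsilon\le1$. The resulting measure $\mu$ is supported on $[0,1]$, and the function
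\[
\theta\mapsto\int(1+\theta t)^{-2}\dd\mu(t)
\]
has $n$ zeros in $(0,\epsilon]$. Any one of these zeros shows that $\sum_lw_l\le4\rho d$, so the total variation of $\mu$ is bounded as $\epsilon\to0$. By Rolle's theorem, each derivative of order $j<n$ vanishes somewhere in $(0,\epsilon]$. Hence $\int t^j\dd\mu=O(\epsilon)$ for $0\le j<n$.

Put $r(t)=\prod_{l=2}^k(t-\sigma_l)$. The polynomial $(t-\sigma_1)r(t)^2(1-t)^e$ has degree $n-1$ and bounded coefficients, and it vanishes at every atom of $\mu$. Therefore
\[
\int_0^1(t-\sigma_1)r(t)^2(1-t)^eW(t)\dd t=O(\epsilon).
\]
Here $\rho(d-k)\le W\le\rho d$. The integral $I=\int_0^1r^2(1-t)^e\dd t$ is bounded away from zero because $r$ is monic of fixed degree. The $k$-point Gaussian rule for $(1-t)^e$ has positive weights and is exact up to degree $2k-1$, so $\int_0^1t\,r^2(1-t)^e\dd t\ge\xi_nI$. It follows that
\[
\sigma_1\ge(1-k/d)\,\xi_n-O(\epsilon).
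\]
Consequently, whenever $\bar\kappa>\frac d{d-k}\kappa_n$, some instance has $\kappa\le\bar\kappa$ and exactly $n$ fixed points, all simple. For $n=2k$, it has a $(k+1)$-alternation.

\emph{Part (iii), other hyperpriors.} Given $\bar\kappa>\kappa_n$, fix such an instance with a sufficiently large block size $d_0$. Let $u_0$ and $f_0=\rho d_0/u_0$ be its functions under Jeffreys' hyperprior. For $d\ge d_0$, repeat each of its pairs $\lfloor d/d_0\rfloor$ times and complete the list with pairs $(1,0)$. This leaves $\kappa$ unchanged. As $d\to\infty$, we have $u/d\to u_0/d_0$ pointwise and $\hat c/d\to\rho$. The bounds \eqref{eq:Fbounds} in Appendix~\ref{app:sep} then give $f\to f_0$ pointwise.

For large $d$, the function $\Delta$ therefore has alternating signs at $n+1$ points, starting with $+$. With $n=2k$, this is a $(k+1)$-alternation. Now let $n=2k+1$ and $a=b=0<c$. Then $\Delta$ is eventually positive, which adds a point and gives a $(k+2)$-alternation. We transfer it to $a>0$ as in Section~\ref{sec:prelim}.
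\end{proof}

For Jeffreys' hyperprior, the question of uniqueness can be settled for each dictionary separately.

\begin{corollary}\label{cor:prune}
Let $a=b=c=0$ and fix $\sigma_1,\dots,\sigma_d$. The limit is independent of the initial value for all $\bm y$ if, and only if, \eqref{eq:flat} holds. In that case, the block is pruned if, and only if, $\sum_lw_l\le\rho\sum_l\sigma_l$.
\end{corollary}
\begin{proof}
As $\gamma\to\infty$, we have $\gamma^2E=e_0+e_1/\gamma+O(\gamma^{-2})$ with
\begin{equation}\label{eq:e0}
e_0=\sum_l(\rho\sigma_l-w_l),\qquad e_1=\sum_l(2w_l\sigma_l-\rho\sigma_l^2).
\end{equation}
Suppose \eqref{eq:flat} holds. Then $Z\le1$ for all $\bm y$ by Lemma~\ref{lem:unique}. If $e_0<0$, then $E$ changes sign and the limit is finite. If $e_0>0$, then $Z$ is even, so $Z=0$ and $E>0$. If $e_0=0$, then $E$ is a pointwise limit of functions with $e_0>0$. Hence $E\ge0$, which excludes a simple zero, and again $Z=0$.

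Suppose \eqref{eq:flat} fails. Take $w_1=\rho\sum_l\sigma_l$ and $w_l=0$ for $l>1$. Then $e_0=0$ and $e_1<0$, so $E$ is negative somewhere. A slight decrease of $w_1$ preserves this and makes $e_0>0$. This produces a $2$-alternation.
\end{proof}

\subsubsection*{Discussion of Theorem~\ref{thm:cond}}
Fix a hyperprior and maximize $S$ over all block sizes and all instances with $\kappa\le\bar\kappa$. By (i) and (iii), the maximum has order $\sqrt{\bar\kappa}$. For $b=0$ it equals
\[
\begin{cases}
1+\#\{k\ge1:\kappa_{2k}<\bar\kappa\}&\text{if }c\le0\\
2+\#\{k\ge1:\kappa_{2k+1}<\bar\kappa\}&\text{if }c>0,
\end{cases}
\]
where the value $2$ in the second line is already attained for $d=1$. Both expressions are asymptotic to $(j_0/2)\sqrt{\bar\kappa}$.

For Jeffreys' hyperprior, $E$ is the derivative of the log marginal likelihood with respect to $\gamma_i$, so $S$ counts its local maxima on $(0,\infty]$. Taking $k\le d/2$ in (iii) shows that the worst case for given $d$ and $\bar\kappa$ has order $\min\{d,\sqrt{\bar\kappa}\}$.

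For $d=1$, Corollary~\ref{cor:prune} reduces to the pruning test of \cite{faul2001,shutin2011}. For $d=2$, condition \eqref{eq:flat} reads $\kappa\le1+\sqrt2$. As an example beyond this value, the pairs $(1,35\rho/9)$ and $(3,0)$ give
\[
E(\gamma)=\frac{\rho\,(\gamma-6)(\gamma-9)}{9\gamma(\gamma+1)^2(\gamma+3)} .
\]
Initial values below $9$ lead to $6$, and those above $9$ lead to pruning.

\section{Fast Update for the General Hyperprior}\label{sec:update}
Let $b>0$. By \eqref{eq:sep}, $\omega\Delta$ is strictly monotone on every interval whose interior contains no zero of $H$. Such an interval contains at most one fixed point, and the signs of $\Delta$ at its ends show whether it contains one. If $\Delta(\gamma^{[0]})\ne0$, the limit is therefore obtained as follows.
\begin{enumerate}
\item Compute the positive zeros of the numerator of $H$, and add the point $0$ to this list.
\item Starting from $\gamma^{[0]}$, visit the listed points in the direction given by the sign of $\Delta(\gamma^{[0]})$. Stop at the first point $\zeta$ with $\Delta(\zeta)\Delta(\gamma^{[0]})\le0$. The limit is the only fixed point in the closed interval between $\gamma^{[0]}$ and $\zeta$, and bisection finds it.
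\item If there is no such point, the sequence is increasing. If $\Delta$ is eventually positive, the limit is $\infty$. Otherwise there is exactly one fixed point above $\gamma^{[0]}$, and doubling followed by bisection finds it.
\end{enumerate}

The eventual sign in Step~3 is read from the parameters. If $a>0$, then $f$ is bounded and the sign is negative. If $a=0$, then $\gamma u\to\rho d$, and the small-argument forms of $K_\nu$ \cite[Eqs.~(9.6.8), (9.6.9)]{abramowitz1972} give $f(\gamma)/\gamma\to\max\{\hat c,0\}/(\rho d)$. The sign is thus that of $c$ whenever $c\ne0$, in agreement with \cite[Theorem~3]{moederl2023}. If $a=c=0$, we use
\[
F(u)=\frac{\hat c}{u}+\frac{2\beta K_{\hat c-1}(z)}{zK_{\hat c}(z)} .
\]
It shows that $\Delta\to\infty$ for $\hat c\le1$, and that $\Delta\to e_0/\hat c+\beta/(\hat c-1)$ for $\hat c>1$, with $e_0$ from \eqref{eq:e0}. Only when this last number is exactly zero are further terms of the expansion needed. We do not work them out.

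\subsubsection*{Computational Complexity}
The procedure needs the roots of one polynomial of degree at most $5d$, at most $4d+2$ evaluations of $f$ for the sign tests, and one scalar search. Computing the roots from a companion matrix takes $O(d^3)$ operations, the same order as for the special hyperpriors in \cite{moederl2023}.

\section{Conclusion}
We have described the set of fixed points that governs the fast update of a single block in variational BSBL. For hyperpriors of Gamma type, the largest number of stable limits is now known exactly, both for a given block size and for a given condition number. For every fixed GIG hyperprior, these two worst cases have order $d$ and $\sqrt\kappa$, respectively. The hyperpriors that make the initial value irrelevant are characterized by one inequality.

Two quantitative questions remain open for $b>0$. One is the exact maximum in the last row of Table~\ref{tab:count}. The other is an explicit value of the constant in Theorem~\ref{thm:cond}(i), which our compactness argument does not provide. Our results concern one block with the others held fixed, and make no claim about the limit of repeated sweeps over all blocks.

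\appendices

\section{Proof of Lemma~\ref{lem:interp}}\label{app:interp}
The assumptions give $k\le m-1$, so $\rho k<\hat c$ and $k\le d$. If $e=1$, then $c\le0$ and $m\le d$. Hence $k+e\le d$ in all cases.

Let $\bm\psi(t)\in\mathbb R^n$ have the entries $(\gamma+t)^{-2},\dots,(\gamma+t)^{-p-1}$ for each distinct $\gamma\in\mathcal G$, where $p$ is its multiplicity. By \eqref{eq:rep}, $E$ vanishes on $\mathcal G$ with at least the prescribed multiplicities if, and only if, $\int\bm\psi\dd\mu=\bm0$.

The entries of $\bm\psi$ form a Chebyshev system, i.e., $\bm\psi(t_1),\dots,\bm\psi(t_n)$ are linearly independent for distinct $t_j\ge0$. Otherwise some function $\sum_jc_j(\gamma+t_j)^{-2}$ with, say, $c_1\ne0$ would have $n$ positive zeros, counted with multiplicity. This contradicts Lemma~\ref{lem:sign} with $P=\prod_{j\ge2}(t-t_j)$.

Let $\mathcal M_T$ be the convex cone of the vectors $\int\bm\psi\dd\nu$, where $\nu$ ranges over the finite nonnegative measures on $[0,T]$. We use two facts about Chebyshev systems \cite[Ch.~II, Secs.~2--3]{karlin1966}. First, a measure with infinite support yields an interior point of $\mathcal M_T$. Second, every interior point has a principal representation
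\begin{equation}\label{eq:principal}
\sum_{l=1}^kw_l\bm\psi(t_l)+e\,w_{k+1}\bm\psi(T)
\end{equation}
with $0<t_1<\dots<t_k<T$ and positive weights.

This representation is unique, even among those with $t_l\in[0,T]$ and $w_l\ge0$, because the difference of two of them involves at most $2k+e=n$ nodes. The weights stay bounded when the represented point does, since the entries of $\bm\psi$ are positive on $[0,T]$. Compactness and uniqueness now show that the nodes depend continuously on the interior point.

For $\bm s$ in the simplex $0\le s_1\le\dots\le s_k\le T$, define
\[
\bm M(\bm s)=\int_0^T\!\big(\hat c-\rho\,\#\{l:s_l<t\}\big)\bm\psi\dd t+c\int_T^\infty\!\bm\psi\dd t .
\]
The density in the first integral is at least $\hat c-\rho k>0$. If $c=0$, then $\bm M(\bm s)$ is therefore interior to $\mathcal M_T$. For general $c$ and $T\ge1$, it is the sum of an element of $\mathcal M_T$ and the vector
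\[
(\hat c-\rho k)\int_0^1\bm\psi\dd t+c\int_T^\infty\bm\psi\dd t .
\]
For large $T$ this vector is interior to $\mathcal M_1\subseteq\mathcal M_T$. Thus $\bm M(\bm s)$ is again interior to $\mathcal M_T$ for all $\bm s$.

The map that sends $\bm s$ to the nodes $(t_1,\dots,t_k)$ of $\bm M(\bm s)$ is a continuous self-map of the simplex. By Brouwer's theorem it has a fixed point $(\sigma_1,\dots,\sigma_k)$; for $k=0$ there is nothing to choose. Put $\sigma_l=T$ for $l>k$, take $w_1,\dots,w_{k+e}$ from \eqref{eq:principal}, and set the other $w_l$ to zero. For this instance $\bm M=\int_0^\infty\bm\psi W\dd t$, so $\int\bm\psi\dd\mu=\bm0$.

It remains to exclude further zeros. The function $E$ can be written with the denominator
\[
\gamma(\gamma+T)^{1+e}\prod_{l\le k}(\gamma+\sigma_l)^2,
\]
which has degree $n+2$. Since $\gamma E(\gamma)\to c$ at infinity, the numerator has degree at most $n+1$, and at most $n$ if $c=0$. If $c\ne0$, the signs of $E$ near $0$ and $\infty$ force $Z\equiv n\pmod 2$. In both cases $Z=n$.

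\section{Proof of Lemma~\ref{lem:sep}}\label{app:sep}
Write $\langle\cdot\rangle$ for the expectation under \eqref{eq:proxy}. Integrating the derivatives of $\tau^{\hat c}e^{-u\tau-\beta/\tau}$ and $\tau^{\hat c+1}e^{-u\tau-\beta/\tau}$ over $(0,\infty)$ gives
\[
uF=\hat c+\langle\beta/\tau\rangle,\qquad u\langle\tau^2\rangle=(\hat c+1)F+\beta .
\]
Since $F'=F^2-\langle\tau^2\rangle$, we obtain the Riccati equation
\begin{equation}\label{eq:riccati}
F'=F^2-\big[(\hat c+1)F+\beta\big]/u .
\end{equation}
For $\hat c>0$, the first identity and $F'<0$ also give
\begin{equation}\label{eq:Fbounds}
\hat c/u\le F(u)\le(\hat c+1)/u+\beta/\hat c .
\end{equation}

Insert \eqref{eq:riccati} into $\Delta'=F'(u)u'-1$ and use $f=\gamma+\Delta$. This yields
\[
\Delta'=v\Delta-H/u,\qquad v=u'\big[f+\gamma-(\hat c+1)/u\big].
\]
Hence \eqref{eq:sep} holds with $\omega(\gamma)=\exp(-\int_0^\gamma v)$, and Rolle's theorem gives $Z\le Z_H+1$.

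Let $r\le d$ be the number of distinct values among the $\sigma_l$. At each $-\sigma_l$, the function $u$ has a pole of order $p\in\{1,2\}$. The dominant term of $H$ there is $-\gamma^2uu'$. It has a pole of odd order $2p+1\le5$ with a positive leading coefficient. Thus $H$ tends to $-\infty$ on the left of each pole and to $+\infty$ on its right, and it has a negative zero between any two consecutive poles.

As $|\gamma|\to\infty$, we have $H\to\alpha(1+\rho d)$. If $\alpha=0$, the numerator of $H$ has degree at most $5r-1$ and at least $r-1$ negative zeros. If $\alpha>0$, it has degree at most $5r$, and there is one more negative zero to the left of all poles. In both cases $Z_H\le4r$.

\section{Proof of Lemma~\ref{lem:V}}\label{app:V}
Monotonicity and convexity of Bessel ratios are well studied, see \cite{yang2017} and, for the method based on the Riccati equation, \cite{segura2021}. We prove the properties we need. By \eqref{eq:bessel}, at $\gamma=F(u)$ we have
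\begin{equation}\label{eq:param}
\gamma=2\beta R/z,\qquad\gamma V=zR/2,\qquad\gamma^2V=\beta R^2,
\end{equation}
and $\mathrm d\gamma/\mathrm dz<0$. Put $p=2\hat c+1$. From \cite[Eqs.~(9.6.26), (9.7.2)]{abramowitz1972},
\begin{equation}\label{eq:R}
R'=R^2-\frac{pR}{z}-1,\qquad R=1+\frac p{2z}+O(z^{-2}),
\end{equation}
the latter as $z\to\infty$. Inserting the expansion into \eqref{eq:param} gives \eqref{eq:Vasym}.

The product $uF(u)$ is the mean of the density proportional to $s^{\hat c-1}e^{-s-\beta u/s}$. Its derivative in $u$ is $-\beta\,\mathrm{Cov}(s,1/s)>0$. Hence $(zR)'>0$ and $(\gamma V)'<0$.

If $p=0$, then $R\equiv1$ and $\gamma^2V$ is constant. Let $p\ne0$. Differentiating \eqref{eq:R} gives
\begin{equation}\label{eq:R2}
R''=(2R-p/z)R'+pR/z^2 .
\end{equation}
At a zero of $R'$ we have $pR''>0$. So if $pR'\ge0$ at some point, then $pR'>0$ at all later points. This is impossible, because $p(R-1)$ tends to zero through positive values. Therefore $pR'<0$ everywhere. For $p<0$, \eqref{eq:param} now gives $(\gamma^2V)'<0$.

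For $p>0$, put $y=-R'$. We have shown that $0<y<R/z$. At a zero of $R''$, equation \eqref{eq:R2} reads $2Ry=py/z+pR/z^2$, and its derivative gives
\[
R'''=2y^2-\frac{2py}{z^2}-\frac{2pR}{z^3}=2y\Big(y-\frac{2R}z\Big)<0 .
\]
So if $R''\le0$ at some point, then $R''<0$ at all later points. As $R'<0$, this would force $R\to-\infty$. Hence $R''>0$ everywhere. By \eqref{eq:param} and \eqref{eq:R},
\[
\gamma^2V-(\hat c+\tfrac12)\gamma=\beta(1+R').
\]
The right-hand side increases with $z$ and therefore decreases with $\gamma$. This completes the proof of \eqref{eq:Vineq}.

\section{Proof of Lemma~\ref{lem:unique}}\label{app:unique}
We show that $V'<u'$ at every fixed point $\gamma^\ast$. Since $u'<0$, this gives $f'(\gamma^\ast)=u'(\gamma^\ast)/V'(\gamma^\ast)<1$. Then $\Delta$ has a negative derivative at each of its zeros, which implies $Z\le1$.

Let $\beta_0+\nu_0\gamma$ be the tangent to $\gamma^2V$ at $\gamma^\ast$. For $b=0$, we have $\beta_0=0$ and $\nu_0=\hat c$. In general $\beta_0=-\gamma^2(\gamma V)'$ at $\gamma^\ast$, so Lemma~\ref{lem:V} gives, for all $b\ge0$,
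\[
\beta_0\ge0,\qquad\nu_0\le\max\{0,\bar c+\rho d\}.
\]
If $\nu_0\le0$, the claim follows from $(\gamma^2u)'>0$ and $V(\gamma^\ast)=u(\gamma^\ast)$.

Let $\nu_0>0$. The function $E^0=\beta_0/\gamma^2+\nu_0/\gamma-u$ vanishes at $\gamma^\ast$ and has the same derivative there as $V-u$. It has the form \eqref{eq:rep}--\eqref{eq:mu}, with an additional atom $\beta_0\delta_0$ and with $W$ replaced by
\[
W^0(t)=\nu_0-\rho\,\#\{l:\sigma_l<t\}.
\]
By \eqref{eq:laguerre}, it suffices to prove $E^0_P<0$ for $P=t-\sigma_1$. All atoms and the constant $-\alpha$ contribute nonpositive amounts to $E^0_P$. It remains to show that
\[
J=\int_0^\infty\frac{(t-\sigma_1)W^0(t)}{(\gamma+t)^3}\dd t<0 .
\]

If $m=1$, then $\nu_0\le\rho$. The integrand is then negative below $\sigma_1$ and nonpositive above it.

If $\bar c\le0$, then $\nu_0\le\rho d$. Hence $W^0(t)\le(\nu_0/d)\,\#\{l:\sigma_l\ge t\}$, with equality for $t\le\sigma_1$. Using this bound, and then replacing $\gamma+t$ by $\gamma+\sigma_1$, we obtain
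\[
J<\frac{\nu_0}{d(\gamma+\sigma_1)^3}\sum_{l=1}^d\int_0^{\sigma_l}(t-\sigma_1)\dd t .
\]
The sum equals $\sum_l(\sigma_l^2/2-\sigma_1\sigma_l)$, which is nonpositive by \eqref{eq:flat}.

\section{Proof of Lemma~\ref{lem:sqrt}}\label{app:sqrt}
The substitution \eqref{eq:scale} replaces $H(\gamma)$ by $H(\gamma/s)/s$, so we may assume $\sigma_1=1$. Put
\begin{gather*}
B(\gamma)=(\hat c+1)\gamma+\beta,\qquad\Lambda=u(0)+|\hat c+1|+\beta,\\
\Lambda_1=-u'(0),\qquad h=H/(\Lambda\Lambda_1).
\end{gather*}
Both $\Lambda$ and $\Lambda_1$ are at least $\rho\ge1/2$.

\subsubsection*{Upper bound}
Let $\gamma\in\mathbb C$ have distance at least $\delta\in(0,1]$ from $[-\kappa,-1]$, and put $g=1+|\gamma|/\delta$. Then $\sigma_l/|\gamma+\sigma_l|\le g$ for all $l$. Consequently,
\begin{equation}\label{eq:growth}
|u|\le u(0)g^2,\qquad|u'|\le\Lambda_1g^3,\qquad|h|\le3g^7 .
\end{equation}

\subsubsection*{Lower bound}
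We claim that $\max_{[0,1]}|h|\ge\epsilon_0$ for an absolute constant $\epsilon_0>0$. Otherwise there is a sequence of block sizes, hyperpriors and instances along which $h\to0$ on $[0,1]$. By \eqref{eq:growth} and Montel's theorem, we may pass to a subsequence with $\rho$ fixed and
\[
\frac u\Lambda\to\phi,\quad-\frac{u'}{\Lambda_1}\to\psi,\quad\frac B\Lambda\to\ell,\quad\frac1{\Lambda_1}\to\eta,
\]
locally uniformly on $\mathbb C\setminus(-\infty,-1]$. We may also assume that $\Lambda$ converges in $[1/2,\infty]$. Here $\ell$ is affine, $\psi(0)=1$, and $\phi,\psi\ge0$ on $[0,\infty)$. Moreover, $\phi(0)+\ell(0)+|\ell'|=1$. The identity theorem gives
\begin{equation}\label{eq:limit}
\eta\phi+\psi\,(\gamma^2\phi-\ell)\equiv0 .
\end{equation}

If $\eta\phi\equiv0$, then $\gamma^2\phi=\ell$. This forces $\ell\equiv\phi\equiv0$, contrary to the normalization. So $\eta>0$ and $\phi\not\equiv0$. In particular, $\Lambda_1$ is bounded.

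If $\Lambda\to\infty$, then $u'/\Lambda\to0$, so $\phi$ is a positive constant. The left-hand side of \eqref{eq:limit} is then positive for large real $\gamma$, a contradiction.

Hence $\Lambda$, and with it $u(0)$, is bounded. By \eqref{eq:u}, the number of pairs with $\sigma_l\le2$ is bounded, and so are their weights $w_l$. Along a further subsequence these pairs converge. The sum of the remaining terms of $u$ is analytic and locally uniformly bounded on $|\gamma|<2$. Thus $\phi$ extends meromorphically to this disc. Since $\sigma_1=1$ and the coefficients in \eqref{eq:u} cannot cancel, $\phi$ has a pole at $-1$, of some order $p\ge1$. Also, $\psi$ is a positive multiple of $-\phi'$. The term $\gamma^2\phi\psi$ in \eqref{eq:limit} then has a pole of order $2p+1$, while the other terms have poles of order at most $p+1$. This contradiction proves the claim.

\subsubsection*{Counting the zeros}
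Define $r\in(1/2,1)$ by $1/r-r=\kappa^{-1/2}$. Then $\ln(1/r)=\mathrm{arsinh}(1/(2\sqrt\kappa))\ge1/(3\sqrt\kappa)$. For $0<|\zeta|<1$, let
\[
G(\zeta)=-1+\kappa\,\frac{(1-r\zeta)^2}{r\zeta}.
\]
This function maps $(0,r]$ bijectively onto $[0,\infty)$. Each point of $[-\kappa,-1]$ can be written as $-1+\kappa(2\cos\vartheta-2)$ with $\vartheta$ real. Its distance from $G(\zeta)$ is
\[
\kappa\frac{|r\zeta-e^{\mathrm i\vartheta}|\,|r\zeta-e^{-\mathrm i\vartheta}|}{|r\zeta|}\ge\frac{\kappa(1-r)^2}{r}=\frac r{(1+r)^2}>\frac15 .
\]
We may therefore use \eqref{eq:growth} at $\gamma=G(\zeta)$ with $\delta=1/5$, and there $g\le6+5|1+\gamma|\le35|1+\gamma|$. The function
\[
\tilde h(\zeta)=h(G(\zeta))\,(1+G(\zeta))^{-7}
\]
is thus bounded by $3\cdot35^7$, and it extends analytically to the unit disc. It has $Z_H$ zeros $\zeta_j$ in $(0,r)$, counted with multiplicity. By the lower bound, $|\tilde h(\zeta_0)|\ge2^{-7}\epsilon_0$ for some $\zeta_0\in(0,r]$. Dividing by the Blaschke product of these zeros and applying the maximum principle gives
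\[
2^{-7}\epsilon_0\le3\cdot35^7\prod_{j=1}^{Z_H}\frac{|\zeta_0-\zeta_j|}{1-\zeta_0\zeta_j}\le3\cdot35^7\,r^{Z_H}.
\]
Hence $Z_H\le3\ln(3\cdot70^7/\epsilon_0)\sqrt\kappa$.

\end{document}
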